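# Optimal Performance Bounds for Approximate Dynamic Programming under Sample-Path Curvature**Abstract.** Curvature bounds guarantee that an approximate dynamic programming (ADP) scheme collects a known fraction of the optimal reward. This paper determines the largest fraction that sample-path curvature can guarantee and constructs a scheme that attains it. We consider stochastic control problems in which the total reward along each disturbance path, as a function of the action string, satisfies a system of linear inequalities on its first and second differences. To every regular system we attach a number $\beta$. For each $\varepsilon>0$, an ADP scheme earns the fraction $\beta-\varepsilon$ of the value of the optimal closed-loop policy, up to an arbitrarily small sampling error. Its simulation cost is polynomial in the horizon and independent of the state space. No scheme of subexponential cost exceeds $\beta$, even on deterministic problems. Hence every ratio that an efficient algorithm achieves for deterministic string optimization in such a class can also be achieved against the optimal feedback policy. For a two-parameter family of curvatures we evaluate the optimal constant explicitly.

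Claude

*Autonomous unpublished manuscript*

## I. Introduction

An approximate dynamic programming (ADP) scheme chooses each action by maximizing the immediate reward plus a tractable estimate $W$ of the reward still to come [2]. Since the optimal policy is out of reach, one would like to know in advance what fraction of its value the scheme collects. Liu, Chong, Pezeshki, and Zhang [1] proposed a general way to obtain such fractions. They regard the scheme as a greedy method for a surrogate objective on strings of policies, and they obtain the bound $(1-e^{-\eta(1-\sigma)})/\eta$, where $\eta$ and $\sigma$ are curvatures of the surrogate. They leave two questions open. How should $W$ be designed to make the guarantee large? How can a guarantee be computed from polynomially many evaluations? Behind both lies a third question: how large can a guarantee based on curvature be?

Here we answer these questions when curvature is imposed on sample paths. Once the disturbances are fixed, the total reward is a deterministic function of the action string. We assume that each of these functions lies in a *curvature class*, defined by linear inequalities on first and second differences. Monotonicity, submodularity, total curvature, and approximate diminishing returns all have this form. The state space and the dynamics are otherwise arbitrary.

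Our contribution has three parts. (1) Every regular curvature class has a threshold $\beta$ that a polynomial-cost ADP scheme approaches against the optimal closed-loop policy, and that no subexponential-cost scheme exceeds. (2) This threshold equals the deterministic one. Thus any deterministic approximation guarantee for the class, however it was obtained, transfers to stochastic control. (3) For sample-path analogues of $\eta$ and $\sigma$, the best constant valid for all action sets is
$$(1-\eta)(1-\sigma)+\eta\big(1-e^{-(1-\sigma)}\big).$$

Constant-factor guarantees against optimal policies have previously been proved for particular structures, such as stochastic depletion [3], adaptive submodularity [4], and independent outcomes [5]. In the deterministic setting, Vondrák [6] derives query lower bounds from symmetry, and Filmus and Ward [7] attain an optimal ratio by designing a surrogate. The closest work is the recent preprint [8]. It matches a symmetry lower bound with a dual comparison inequality for deterministic DR-submodular maximization. Our lower bound adapts the construction in [6], and our duality argument is in the spirit of [8]. Neither paper treats feedback. Listing the scenario tree turns a feedback problem into a deterministic one, but of exponential size. To avoid this we use recursive simulation, as Zhang and Jaillet [9] and Cetin, Chen, and Goldberg [10] do for convex multistage programs.

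The main idea is to maintain at each stage a *forecast* of the optimal action, as in calibrated prediction [11]. Section III proves an inequality that holds on every sample path. It says that a random lookup table applied to the forecasts earns $\beta$ times the reward of any string, up to a term that is linear in the forecast errors. The size of the table does not depend on the horizon, and each stage consults only its own forecast, so the table can be used causally. Section IV shows that a bounded number of nested simulations makes the linear term small in expectation.

## II. Stochastic Optimal Control and ADP

### A. Stochastic Optimal Control

The system starts in a given state $x_1$ and evolves by
$$x_{k+1}=h(x_k,a_k,\xi_k),\qquad k=1,\dots,K-1,$$
where the disturbances $\xi_k$ are i.i.d. Stage $k$ earns $r(x_k,a_k)\ge0$. The state may include time and any correlated environment process.

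The functions $h$ and $r$ are defined on a fixed finite action set $\mathcal A$. The controller must use actions from an *admissible* subset $\mathcal A_0\subseteq\mathcal A$. The two sets may coincide. Allowing them to differ covers, for example, a simulator that can switch on several sensors when the real system can use only one.

For $\xi=(\xi_1,\dots,\xi_{K-1})$ and $s\in\mathcal A^K$, the *sample-path reward* is
$$f_\xi(s)=\sum_{k=1}^K r(x_k,s_k),\qquad x_{k+1}=h(x_k,s_k,\xi_k).$$
We scale rewards so that $f_\xi\le1$. A policy generates a string $o\in\mathcal A_0^K$ in which $o_k$ is a function of $\xi_{<k}=(\xi_1,\dots,\xi_{k-1})$. The optimal value $V^*$ is the supremum of $\mathbb E f_\xi(o)$ over all policies. Randomization does not increase it.

For example, suppose that targets move according to an arbitrary Markov process, that an action selects a sensor, and that the reward is the weight of the targets seen for the first time. The state space is exponentially large, but every $f_\xi$ is a coverage function.

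### B. Approximate Dynamic Programming

An ADP scheme chooses
$$a_k\in\operatorname*{argmax}_{a\in\mathcal A_0}\{r(x_k,a)+W_{k+1}(a)\},\tag{1}$$
where $W_{k+1}$ may depend on the history and on internal randomness. The scheme can draw disturbances, and it can evaluate $f_\xi(s)$ for any $\xi$ and $s$ by simulation. Its *cost* is the number of these evaluations.

We assume that $\xi_{<k}$ is known at stage $k$. If only states are observed, it suffices that the scheme can draw $\xi_k'$ from the conditional law of $\xi_k$ given $(x_k,a_k,x_{k+1})$. Given the past, $(\xi_k',x_{k+1})$ has the same law as $(\xi_k,x_{k+1})$, so the scheme can treat $\xi'$ as the disturbance sequence.

## III. Optimal Bounds for String Optimization

*Notation:* For $f:\mathcal A^K\to\mathbb R_+$, let $\|f\|=\max f$. A *plan* is an element $p\in\Delta(\mathcal A)^K$, where $\Delta$ denotes the probability simplex. Let $F(p)=\mathbb E f(s)$, with the $s_k\sim p_k$ independent. We identify an action $a$ with the unit vector $e_a$, so strings are plans. The symbol $u$ denotes the uniform distribution on $\mathcal A_0$, and also the plan that uses it at every stage.

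The vector $D_kf(s)\in\mathbb R^{\mathcal A}$ lists the values of $f$ obtained by substituting each action at stage $k$ of $s$. The matrix $D_{kl}f(s)$ does the same for two stages. Thus $\nabla_kF(p)=\mathbb E D_kf(s)$. Let $Z\subset\mathbb R^{\mathcal A}$ be the subspace of vectors with zero sum. Let $\operatorname{osc}$ denote the largest entry of a vector minus its smallest entry.

*Curvature classes:* A curvature class $\mathcal C$ consists of all nonnegative string functions, of all horizons, that satisfy a given finite list of conditions of the following two kinds.

- A *first-order condition* is specified by $c^1,\dots,c^d\in Z$ and a relation $\Lambda\subseteq\mathcal A^d$ that contains all constant tuples. It requires $\sum_j\langle c^j,D_kf(s^j)\rangle\ge0$ for every $k$, whenever $(s^1_l,\dots,s^d_l)\in\Lambda$ for all $l$.
- A *second-order condition* is specified by a matrix $C$ with zero row and column sums. It requires $\langle C,D_{kl}f(s)\rangle\ge0$ for all $k\ne l$ and all $s$.

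*Regularity:* We call $\mathcal C$ regular if the following four properties hold. The constants $\kappa$ and $\kappa_\delta$ are at least $1$ and do not depend on $K$ or on $f\in\mathcal C$.

- **(R1)** Some vector $\ell$ and symmetric matrix $Q$ satisfy $\sum_j\langle c^j,\ell\rangle>0$ and $\langle C,Q\rangle>0$ for all conditions in the list.
- **(R2)** $\|f\|\le\kappa F(u)$.
- **(R3)** $F((1-\delta)o+\delta q)\ge f(o)-\kappa\delta\|f\|$ for $o\in\mathcal A_0^K$, $q\in\Delta(\mathcal A_0)^K$, and $\delta\in[0,1]$.
- **(R4)** For each $\delta\in(0,1)$, the numbers $L_k(f)=\max_{p\ge\delta u}\operatorname{osc}\nabla_kF(p)$ satisfy $\sum_kL_k(f)\le\kappa_\delta\|f\|$.

Property (R1) says that the conditions can hold strictly. The other three follow from diminishing returns, as the next result shows.

Let $B$ be a finite nonempty set, let $\mathcal A=2^B$, and let $\mathcal A_0$ consist of $\emptyset$ and the singletons. A string is then a subset of $[K]\times B$. Write $f(e\mid S)=f(S\cup\{e\})-f(S)$. Let $\mathcal C_{\rm sub}$ be the class of nonnegative submodular functions, monotone or not. For $\eta\in(0,1]$ and $\sigma\in(0,1)$, let $\mathcal C_{\eta,\sigma}$ be the class of nonnegative monotone functions such that
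$$(1-\sigma)f(e\mid S')\le f(e\mid S),\qquad(1-\eta)f(e\mid S)\le f(e\mid S')\tag{2}$$
whenever $S\subseteq S'$ and $e\notin S'$.

**Proposition 1.** *The classes $\mathcal C_{\rm sub}$ and $\mathcal C_{\eta,\sigma}$ are regular. So is any class obtained from one of them by adding conditions, provided that (R1) still holds.*

*Proof.* See Appendix A.

*Models:* Let $\Gamma$ be a finite set of rational, strictly positive points of $\Delta(\mathcal A_0)$. Put $I=\Gamma\times\mathcal A_0$ and $Y=\Delta(\mathcal A)^I$. In a *profile* $y\in Y$, think of $y_{v,b}$ as the action distribution used at stages where the forecast is $v$ and the optimal action is $b$. The optimal string corresponds to the profile $y^\circ_{v,b}=e_b$.

A controller knows $v$ but not $b$. It is therefore confined to the *diagonal* profiles $y_{v,b}=\psi_v$, which we identify with points $\psi\in\Psi=\Delta(\mathcal A)^\Gamma$. The admissible ones form $\Psi_0=\Delta(\mathcal A_0)^\Gamma$. Every profile has a diagonal average $\bar y$, given by $\bar y_v=\sum_bv(b)y_{v,b}$.

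Profiles $y^1,\dots,y^d$ are *$\Lambda$-coupled* if, for each $i\in I$, the distributions $y^1_i,\dots,y^d_i$ are the marginals of a distribution on $\Lambda$. A *model* of $\mathcal C$ is a polynomial $G\ge0$ on $Y$ that satisfies the differential form of each condition:
$$\sum_j\langle c^j,\nabla_iG(y^j)\rangle\ge0,\qquad\langle C,\nabla^2_{ii'}G(y)\rangle\ge0.\tag{3}$$
These must hold for all $i,i'\in I$, all $\Lambda$-coupled profiles, and all $y$. Derivatives are taken along $Y$, so we regard $\nabla_iG$ as an element of $Z$.

*The threshold:* The *leak* of $G$ at $\psi\in\Psi$ is
$$\Phi^G_{v,b}(\psi)=\nabla_{v,b}G(\psi)-v(b)\sum_{b'}\nabla_{v,b'}G(\psi).$$
A model is *concealed* if its leak vanishes identically. In a concealed model, marginal gains on the diagonal reveal nothing about $b$ beyond the forecast $v$. Define
$$\beta=\beta(\mathcal C)=\inf\frac{\max_{\psi\in\Psi_0}G(\psi)}{G(y^\circ)},\tag{4}$$
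where the infimum is over all $\Gamma$ and all concealed models with $G(y^\circ)>0$. Constant models show that $\beta\le1$.

**Theorem 1.** *Let $\mathcal C$ be regular and $\varepsilon>0$. There is $c>0$ such that, for infinitely many $K$, the following statements hold for every randomized algorithm that makes at most $e^{cK}$ evaluations. Write $\mathrm{opt}(f)=\max_{o\in\mathcal A_0^K}f(o)$.*

*(a) If the algorithm returns an admissible string $s$, then $\mathbb Ef(s)<(\beta+\varepsilon)\,\mathrm{opt}(f)$ for some $f\in\mathcal C$.*

*(b) Suppose that for every $f\in\mathcal C$ it returns an upper bound on $\mathrm{opt}(f)$ with probability at least $2/3$. Then for some $f_0\in\mathcal C$ its output exceeds $\mathrm{opt}(f_0)/(\beta+\varepsilon)$ with probability at least $1/2$.*

*Proof.* See Appendix B.

Each such function, once scaled, is a deterministic control problem: the state is the string played so far, and the reward is paid at the last stage. Thus Theorem 1 applies to ADP schemes.

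*Designs:* A design consists of the following data:

- numbers $\delta,\lambda\in(0,1)$;
- a set $\Gamma$ and a rounding map $v:\Delta(\mathcal A_0)\to\Gamma$;
- a finite nonempty set $\mathcal T\subset\Psi$, with vectors $\mu_{v,b}(\psi)\in Z$ for $\psi\in\mathcal T$;
- a finitely supported distribution $\nu$ on $\Psi_0$.

For each $\Gamma$, fix a random point $\zeta$ with a smooth density that is compactly supported in the relative interior of $\Psi$.

Given forecasts $z\in\Delta(\mathcal A_0)^K$, put $v_k=v(z_k)$. Each $\psi\in\Psi$ then defines the plan
$$p^\psi_k=(1-\delta)\psi_{v_k}+\delta u.\tag{5}$$
The *score* of $b\in\mathcal A_0$ at stage $k$ is
$$S_k(b)=\sum_{\psi\in\mathcal T}\mathbb E_\zeta\big\langle\mu_{v_k,b}(\psi),\,\nabla_kF(p^{(1-\lambda)\psi+\lambda\zeta})\big\rangle.\tag{6}$$

**Theorem 2.** *Let $\mathcal C$ be regular and $\varepsilon>0$. There is a design with rational data such that, for every $K$, every $f\in\mathcal C$ of horizon $K$, all forecasts $z$, and every $o\in\mathcal A_0^K$,*
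$$\mathbb E_{\psi\sim\nu}F(p^\psi)+\sum_{k=1}^K\langle S_k,e_{o_k}-z_k\rangle\ \ge\ \beta f(o)-\varepsilon\|f\|.\tag{7}$$

*Proof.* See Appendix C.

## IV. Optimal Bounds for ADP Schemes

### A. The Scheme

Fix a design, a depth $T$, and a sample size $m$. The scheme has three components.

*Forecasts:* Each stage has forecasts $z_k^1,\dots,z_k^T$, with $z_k^1=u$. Suppose that the rule for computing the forecasts through round $t$ has been defined. At stage $k$, repeat the following experiment $m$ times independently.

1. Keep $\xi_{<k}$ and the forecasts at stages $1,\dots,k$. Draw fresh disturbances $\xi_k,\dots,\xi_{K-1}$.
2. On this path, compute the forecasts through round $t$ at stages $k+1,\dots,K$, recursively and with fresh internal randomness.
3. Use the round-$t$ forecasts and the reward function of this path to estimate (6). That is, for each $\psi\in\mathcal T$, draw $\zeta$, draw a string $s$ from the indicated plan, and replace $\nabla_kF$ by $D_kf(s)$.

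Let $\hat S_k^t$ be the average of the $m$ estimates. Update by regret matching [12]:
$$z_k^{t+1}(b)\ \propto\ \Big(\sum_{\tau\le t}\big(\hat S_k^\tau(b)-\langle\hat S_k^\tau,z_k^\tau\rangle\big)\Big)^+ .\tag{8}$$
Use $u$ if the right side vanishes for all $b$. The forecasts at stage $k$ depend only on $\xi_{<k}$ and internal randomness. They do not depend on the actions actually played.

*Base policy:* Draw $t$ uniformly from $\{1,\dots,T\}$ and draw $\psi\sim\nu$. At stage $k$, draw an action from the distribution $p_k^\psi$ defined by the forecast $z_k^t$.

*ADP scheme:* Apply rollout [2] to the base policy. That is, use (1) with $W_{k+1}(a)$ equal to the average, over $m$ fresh continuations, of the reward collected after stage $k$ when $a$ is followed by the base policy.

### B. Bounding the Scheme

The following is our main result.

**Theorem 3.** *Let $\mathcal C$ be regular and $\varepsilon>0$. There are a design and a depth $T$, depending only on $\mathcal C$ and $\varepsilon$, with the following property. For every $\rho\in(0,1)$ and every control problem in which $f_\xi\in\mathcal C$ almost surely, the scheme with a suitable $m=O(K^2/\rho^2)$ has expected reward*
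$$J_0\ \ge\ (\beta(\mathcal C)-\varepsilon)\,V^*-\rho .$$
*Its cost is $O((K/\rho)^{3T})$.*

*Proof.* See Appendix D.

When $V^*$ is at least inverse polynomial in $K$, the term $\rho$ can be absorbed into $\varepsilon$ at polynomial cost. Theorem 1(a) shows that $\beta(\mathcal C)$ cannot be increased. The two theorems together give a transfer principle.

**Corollary 1.** *Let $\mathcal C$ be regular. Suppose that some algorithm with $2^{o(K)}$ evaluations achieves ratio $\alpha$ for deterministic string optimization over $\mathcal C$. Then, for every $\varepsilon>0$, an ADP scheme of cost polynomial in $K/\rho$ earns at least $(\alpha-\varepsilon)V^*-\rho$ in every control problem with sample-path rewards in $\mathcal C$.*

*Proof.* Theorem 1(a) gives $\alpha\le\beta(\mathcal C)$. Apply Theorem 3. ∎

For $\mathcal C_{\rm sub}$, the admissible strings form a partition matroid. The deterministic ratio $0.401$ of [13], and its improvement to $4/9$ in [14], therefore hold against the optimal feedback policy, up to $\varepsilon$ and $\rho$. No monotonicity is required, and the proof uses nothing about how those algorithms work.

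*Remark 1 (Bounding other schemes).* If any other scheme has expected reward $J$, and $\varepsilon<\beta$, then
$$\frac J{V^*}\ge(\beta-\varepsilon)\frac J{J_0+\rho}.$$
Both $J$ and $J_0$ can be estimated by simulation. Since $J_0\le V^*$, this bound understates the true ratio by at most the factor $\beta$, up to $\varepsilon$ and $\rho$. By Theorem 1(b), no method of subexponential cost has a better factor on all of $\mathcal C$.

*Remark 2 (Unknown curvatures).* For fixed $\mathcal A$ and $\mathcal A_0$, the rational designs of the form used in Appendix C, paired with depths, can be listed in a sequence. Given $n$, simulate the first $n$ of the corresponding schemes and use the best. For every regular class and every $\varepsilon$, all sufficiently large $n$ give the guarantee of Theorem 3. Thus a single hierarchy of polynomial-cost schemes approaches the threshold of every regular class, without being told the class.

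### C. An Explicit Threshold

The parameters in (2) are sample-path analogues of the two curvatures in [1], although their definitions are different. For them, (4) can be evaluated.

**Theorem 4.** *For every $B$,*
$$\beta(\mathcal C_{\eta,\sigma})\ \ge\ \beta_{\eta,\sigma}:=(1-\eta)(1-\sigma)+\eta\big(1-e^{-(1-\sigma)}\big).$$
*Moreover, $\beta(\mathcal C_{\eta,\sigma})\to\beta_{\eta,\sigma}$ as $|B|\to\infty$.*

*Proof.* See Appendix E.

The expression $(1-e^{-\eta(1-\sigma)})/\eta$ appears in [1], and also as the tight greedy bound for set functions in [15]. It is strictly convex in $\eta$, and $\beta_{\eta,\sigma}$ is its chord on $[0,1]$. Hence $\beta_{\eta,\sigma}$ is strictly larger for $0<\eta<1$. Letting $\sigma\to0$ gives $1-\eta/e$, the deterministic constant of Sviridenko, Vondrák, and Ward [16].

The results have limits. The action set is fixed, and the conditions must be the same at all stages. The depth $T$ comes from a compactness argument and is not meant to be practical. The scheme also replays past disturbances under other actions. We do not know whether the same threshold is attainable with a simulator that can only sample forward from visited states.

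## Appendix A: Proof of Proposition 1

Monotonicity, and submodularity within a stage, are first-order conditions with $d=1$. The inequalities (2) are first-order conditions with $\Lambda=\{(a,a'):a\subseteq a'\}$. Submodularity across stages is a family of second-order conditions. Property (R1) holds with $\ell(a)=|a|-t|a|^2$ for small $t>0$ and $Q(a,a')=-|a||a'|$. Properties (R2)–(R4) pass to subclasses, so it remains to check them for the two classes.

Put $n_0=|B|+1$. Put $\gamma=1-\sigma$ for $\mathcal C_{\eta,\sigma}$ and $\gamma=1$ for $\mathcal C_{\rm sub}$. Splitting a set into its intersections with the sets $[K]\times\{b\}$ gives $\|f\|\le|B|\,\mathrm{opt}(f)/\gamma$. For (R2), it therefore suffices to bound $f(o)$ for admissible $o$.

*(R2) and (R3) for $\mathcal C_{\eta,\sigma}$.* Let $\varphi(\tau)$ be the expected value when each action of $o$ is kept independently with probability $\tau$ and is otherwise replaced by $\emptyset$. By (2), $\gamma\varphi'(\tau'')\le\varphi'(\tau')$ for $\tau'\le\tau''$. Hence
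$$f(o)-\varphi(\tau)\le\frac{1-\tau}{\gamma\tau}\varphi(\tau).$$
By monotonicity, $F(u)\ge\varphi(1/n_0)$ and $F((1-\delta)o+\delta q)\ge\varphi(1-\delta)$. This proves (R2), and (R3) for $\delta\le1/2$. For larger $\delta$, (R3) is trivial if $\kappa\ge2$.

*(R2) and (R3) for $\mathcal C_{\rm sub}$.* We use [17, Lemma 2.2]: if $g\ge0$ is submodular and a random set $X$ contains each element with probability at most $\pi$, then $\mathbb Eg(X)\ge(1-\pi)g(\emptyset)$.

Let $O$ be the set played by $o$, and let $X$ be drawn from $(1-\delta)o+\delta q$. Apply the lemma to $f(O\cup\cdot)$ and to $f(O\setminus\cdot)$. It shows that $\mathbb Ef(X\cup O)$ and $\mathbb Ef(X\cap O)$ are both at least $(1-\delta)f(O)$. Submodularity gives $\mathbb Ef(X)\ge(1-2\delta)f(O)$, which is (R3).

If instead $X$ is drawn from $u$, then given $X\cap O$ each element outside $O$ is present with probability at most $1/2$. Two applications of the lemma give $F(u)\ge\frac12\mathbb Ef(X\cap O)\ge f(O)/(2n_0)$.

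*(R4) for both classes.* Let $X_b$ contain each element $(l,b)$ independently with probability $\pi=\delta/n_0$. Put
$$d_{k,b}=\mathbb Ef\big((k,b)\mid X_b\setminus\{(k,b)\}\big).$$
Retain only the stages with $d_{k,b}>0$, and add their elements of $X_b$ in order. Diminishing returns gives $\gamma\pi\sum_kd_{k,b}^+\le\|f\|$.

If $p\ge\delta u$, the set drawn from $p$ can be coupled to contain $X_b$. So the expected gain of $(k,b)$ is at most $d_{k,b}/\gamma$, whatever else is played at stage $k$. In the monotone case this gain is nonnegative. In the submodular case, the complement of the drawn set can also be coupled to contain $X_b$, since $p_l(\emptyset)\ge\pi$. The same argument, applied to the function $S\mapsto f(([K]\times B)\setminus S)$, bounds the gain from below. Finally, $\operatorname{osc}\nabla_kF(p)$ is at most the sum over $b$ of the largest absolute expected gain of $(k,b)$. This proves (R4). ∎

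## Appendix B: Proof of Theorem 1

We first record two facts that are also used in Appendix C.

First, the models form a convex cone. If $G$ is a model, so are $\bar G(y)=G(\bar y)$ and $G((1-\lambda)y+\lambda\zeta)$ for fixed $\zeta$. Indeed, both substitutions preserve $\Lambda$-coupling, the second because $\Lambda$ contains the constant tuples. The new derivatives are nonnegative combinations of the old ones.

Second, put $\omega=|\Gamma|^{-1}\sum_v\bar y_v$ and
$$R(y)=c_0+c_1\langle\ell,\omega\rangle+\langle\omega,Q\omega\rangle.$$
Every $y_i$ enters $\omega$ with positive weight. By (R1), we can choose $c_1$ and then $c_0$ so that $R>0$ and $R$ satisfies (3) with a uniform positive margin. Since $R$ depends only on $\bar y$, its leak is zero.

*Flattening near the diagonal.* Choose a concealed model with $\max_{\Psi_0}G<(\beta+\varepsilon/2)G(y^\circ)$. Let $E=G-\bar G$ and $d(y)=\|y-\bar y\|_2$. Concealment says that $\nabla E$, like $E$, vanishes on the diagonal. Hence $E=O(d^2)$ and $\nabla E=O(d)$. Also $\nabla d=O(1)$ and $\nabla^2d=O(1/d)$.

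Given a small $\alpha>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ on some interval $[0,\alpha_0]$, is $1$ on $[\alpha,\infty)$, and satisfies $|t\chi'(t)|,|t^2\chi''(t)|\le\alpha$. A sufficiently stretched smooth step in the variable $\log t$ has these properties. Put $\tilde G=\bar G+\chi(d)E$. With constants independent of $\alpha$,
$$\tilde G=G+O(\alpha),\qquad\nabla\tilde G=\nabla G+O(\alpha),$$
$$\nabla^2\tilde G=\chi(d)\nabla^2G+(1-\chi(d))\nabla^2\bar G+O(\alpha).$$
The first two estimates hold because $\tilde G-G$ is supported where $d\le\alpha$. In the third, the remaining terms are $O(d|\chi'(d)|+d^2|\chi''(d)|)$.

For a sufficiently large constant $c_2$, the smooth function $H=\tilde G+c_2\alpha R$ is therefore positive and satisfies (3) with a uniform positive margin. So does $H_0=\bar G+c_2\alpha R$. The two functions agree wherever $d\le\alpha_0$.

*The hard instances.* Let $N$ be a large multiple of the denominators in $\Gamma$, and put $K=N|\Gamma|$. Assign a block of $N$ stages to each $v\in\Gamma$. Label its stages uniformly at random, subject to exactly $N_{v,b}=Nv(b)$ of them receiving label $b$. For a string $s$, let $y(s)_{v,b}$ be the empirical distribution of its actions on the stages of block $v$ with label $b$. Define
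$$f(s)=H(y(s)),\qquad f_0(s)=H_0(y(s)).$$
The average $\bar y(s)$ records the action frequencies in each block. Hence $f_0$ does not depend on the labels.

Strings that are related by $\Lambda$ at every stage have $\Lambda$-coupled profiles. If stages $k$ and $l$ have indices $i$ and $i'$, Taylor's theorem gives
$$\sum_j\langle c^j,D_kf(s^j)\rangle=N_i^{-1}\sum_j\langle c^j,\nabla_iH(y(s^j))\rangle+O(N^{-2}),$$
$$\langle C,D_{kl}f(s)\rangle=(N_iN_{i'})^{-1}\langle C,\nabla^2_{ii'}H(y(s))\rangle+O(N^{-3}).$$
Thus $f\in\mathcal C$ for large $N$, and likewise $f_0\in\mathcal C$. Playing the labels shows that $\mathrm{opt}(f)\ge G(y^\circ)-O(\alpha)$. On the other hand, $\mathrm{opt}(f_0)\le\max_{\Psi_0}G+O(\alpha)$.

*Indistinguishability.* For a fixed string $s$, Hoeffding's inequality for sampling without replacement [18] gives $\Pr[d(y(s))>\alpha_0]\le e^{-c_3K}$ for some $c_3>0$ and all large $K$. Run the algorithm on $f_0$. Its queries and output are independent of the labels. If $c<c_3$, a union bound shows that, with probability $1-o(1)$, the functions $f$ and $f_0$ agree on every queried or returned string. On this event, the run on $f$ is identical.

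For small $\alpha$, averaging over the labels proves (a). In (b), the output on $f_0$ is at least $G(y^\circ)-O(\alpha)$ with probability at least $2/3-o(1)$, which proves the claim. ∎

## Appendix C: Proof of Theorem 2

Put $\varepsilon'=\min\{\varepsilon,1\}/10$. Choose an integer $n>|\mathcal A_0|$ so that $\delta=|\mathcal A_0|/n$ satisfies $2\kappa\delta\le\varepsilon/2$. Let $\Gamma$ consist of the distributions $v$ for which $nv$ is a vector of positive integers.

To round a forecast $z$, start from the integers $\lfloor(1-\delta)nz(b)\rfloor+1$. Their sum is at most $n$. Add the remainder to a fixed coordinate and divide by $n$. The resulting $v(z)\in\Gamma$ has the form
$$v(z)=(1-\delta)z+\delta q(z),\qquad q(z)\in\Delta(\mathcal A_0).\tag{9}$$

*Step 1: Reduction to a fixed dimension.* For $f\in\mathcal C$ and $\mathbf i=(i_1,\dots,i_K)\in I^K$, define
$$G_{f,\mathbf i}(y)=F\big(((1-\delta)y_{i_k}+\delta u)_{k=1}^K\big).$$
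This is a model. Its first derivatives are sums of terms $\nabla_kF$, and for coupled profiles we may draw the tuple of actions at each stage from a distribution on $\Lambda$. Its second derivatives are sums of terms $\mathbb ED_{kl}f$ with $k\ne l$, because $F$ is linear in each $p_k$. In both cases the sums carry positive constant factors.

Let $\mathcal G$ be the convex hull of these models, over all horizons and all $f$ with $\|f\|\le1$. By (R4), every $G\in\mathcal G$ satisfies
$$0\le G\le1,\qquad\sum_i\max_y\operatorname{osc}\nabla_iG(y)\le\kappa_\delta.\tag{10}$$

*Step 2: Smoothing the leak.* Choose a positive rational $\lambda\le\varepsilon'/\kappa_\delta$, and put
$$G_\lambda(y)=\mathbb E_\zeta G((1-\lambda)y+\lambda\zeta).$$
This is a model, and $|G_\lambda-G|\le\varepsilon'$ by (10). Its leak is
$$\Phi(\psi):=\Phi^{G_\lambda}(\psi)=(1-\lambda)\,\mathbb E_\zeta\Phi^G((1-\lambda)\psi+\lambda\zeta).$$
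The function $\Phi^G$ is uniformly bounded by (10). After a change of variables, derivatives with respect to $\psi$ fall on the smooth density of $\zeta$. The functions $\Phi$ are therefore bounded in $C^3(\Psi)$, uniformly over $\mathcal G$.

*Step 3: Removing the leak.* Put
$$P(y)=\sum_{v,b}\langle\Phi_{v,b}(\bar y),\,y_{v,b}-\bar y_v\rangle.$$
Since $\sum_b\Phi_{v,b}=0$, we have $\nabla_{v,b}P=\Phi_{v,b}$ on the diagonal. So $P$ has leak $\Phi$. Also $\|P\|_{C^2}=O(\|\Phi\|_{C^2})$. With $R$ from Appendix B and a large constant $c_4$, the polynomial
$$G_\lambda-P+c_4\|\Phi\|_{C^2}R$$
is thus a concealed model. Definition (4) gives
$$\beta G(y^\circ)\le\max_{\Psi_0}G+2\varepsilon'+c_5\|\Phi\|_{C^2},\tag{11}$$
where $c_5$ does not depend on $G\in\mathcal G$.

*Step 4: Finitely many tests.* There are a finite set $\mathcal T$ of rational points and a number $\theta>0$ such that, for $G\in\mathcal G$,
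$$\max_{\psi\in\mathcal T}\|\Phi(\psi)\|_\infty\le\theta\quad\Longrightarrow\quad c_5\|\Phi\|_{C^2}\le\varepsilon'.$$
Otherwise, take counterexamples for a sequence of nets whose mesh tends to zero, with $\theta\to0$. By Step 2 and the Arzelà–Ascoli theorem, a subsequence converges in $C^2$. Its limit vanishes everywhere, which is a contradiction.

By (10), there is also a finite rational set $\mathcal T_0\subset\Psi_0$ with $\max_{\Psi_0}G\le\max_{\mathcal T_0}G+\varepsilon'$ on $\mathcal G$. Hence every $G\in\mathcal G$ satisfies
$$\max_{\mathcal T_0}G+\theta^{-1}\max_{\psi\in\mathcal T}\|\Phi(\psi)\|_\infty\ \ge\ \beta G(y^\circ)-4\varepsilon'.$$
This follows from (11) when the second maximum is at most $\theta$. Otherwise it follows from $\beta G(y^\circ)\le1$.

*Step 5: Duality.* The last inequality involves only finitely many linear functionals of $G$. They map $\mathcal G$ to a bounded convex set. Apply the minimax theorem to the closure of this set. It gives a distribution $\nu$ on $\mathcal T_0$ and vectors $\mu'_i(\psi)$ such that
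$$\mathbb E_\nu G(\psi)+\sum_{\psi\in\mathcal T}\sum_i\langle\mu_i'(\psi),\Phi_i(\psi)\rangle\ \ge\ \beta G(y^\circ)-5\varepsilon'\tag{12}$$
for all $G\in\mathcal G$. We have allowed an extra $\varepsilon'$ so that $\nu$ and $\mu'$ can be rational. Since $\Phi_i\in Z$, we may take $\mu_i'\in Z$.

*Step 6: Return to strings.* Set $\mu=(1-\lambda)(1-\delta)^2\mu'$. By homogeneity, assume that $\|f\|=1$. Apply (12) to $G_{f,\mathbf i}$ with $i_k=(v_k,b_k)$, for an arbitrary $b\in\mathcal A_0^K$. Diagonal profiles produce plans that do not depend on $b$. The chain rule and (6) therefore give
$$\mathbb E_\nu F(p^\psi)+\frac1{1-\delta}\sum_k\langle S_k,e_{b_k}-v_k\rangle\ \ge\ \beta F((1-\delta)b+\delta u)-5\varepsilon'.$$
Now average over independent $b_k\sim(1-\delta)e_{o_k}+\delta q(z_k)$. By (9),
$$\mathbb Ee_{b_k}-v_k=(1-\delta)(e_{o_k}-z_k),$$
so rounding introduces no error in the linear term. By multilinearity and (R3), the expectation of $F((1-\delta)b+\delta u)$ is at least $f(o)-2\kappa\delta$. Since $5\varepsilon'+2\kappa\delta\le\varepsilon$, this proves (7). ∎

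## Appendix D: Proof of Theorem 3

Put $\varepsilon_1=\varepsilon/(2\kappa)$ and $n_0=|\mathcal A_0|$. Take the design given by Theorem 2 for $\varepsilon_1$, and put
$$M=\max_{v,b}\sum_{\psi\in\mathcal T}\|\mu_{v,b}(\psi)\|_1.$$
Every plan in (6) is at least $\delta u$, so $\|S_k\|_\infty\le ML_k(f)$. Each sampled estimate of a score is bounded in absolute value by $M$. Choose $T$ so that $2M\kappa_\delta\sqrt{n_0/T}\le\varepsilon_1$.

*Conditional expectations.* Let $o$ be the action string of any policy. Let $S_k^t$ be the score (6) for the realized function $f_\xi$ and the realized forecasts $z^t$. Let $\mathcal F_k^t$ be generated by $\xi_{<k}$ and by the internal randomness used at stages $1,\dots,k$ in rounds before $t$.

Given $\mathcal F_k^t$, each simulated continuation, together with its forecasts through round $t$, has the same law as the real continuation. Thus $\hat S_k^t$ is an average of $m$ conditionally independent vectors with mean $\mathbb E[S_k^t\mid\mathcal F_k^t]$. Both $o_k$ and $z_k^t$ are $\mathcal F_k^t$-measurable. Therefore
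$$\mathbb E\langle S_k^t,e_{o_k}-z_k^t\rangle=\mathbb E\langle\hat S_k^t,e_{o_k}-z_k^t\rangle.\tag{13}$$
This is the step that uses the causality of the comparison policy.

The internal randomness is independent of $\xi$. Hence
$$\|\hat S_k^t\|_\infty\le M\,\mathbb E[L_k(f_\xi)\mid\xi_{<k}]+\epsilon_k^t,\qquad\mathbb E(\epsilon_k^t)^2\le n_0M^2/m,\tag{14}$$
where $\epsilon_k^t$ is the sampling error in the maximum norm. The first term on the right does not depend on $t$.

*Regret.* Fix $k$. Put $d^t=\hat S_k^t-\langle\hat S_k^t,z_k^t\rangle\mathbf 1$ and $w^t=(\sum_{\tau\le t}d^\tau)^+$. By (8), $\langle w^t,d^{t+1}\rangle=0$, so
$$\|w^{t+1}\|_2^2\le\|w^t+d^{t+1}\|_2^2=\|w^t\|_2^2+\|d^{t+1}\|_2^2.$$
It follows that, on every realization,
$$\sum_{t=1}^T\langle\hat S_k^t,e_{o_k}-z_k^t\rangle\le\|w^T\|_2\le2\Big(n_0\sum_t\|\hat S_k^t\|_\infty^2\Big)^{1/2}.$$
Take expectations and sum over $k$. By (13), (14), Minkowski's and Jensen's inequalities, and (R4),
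$$\frac1T\sum_{t,k}\mathbb E\langle S_k^t,e_{o_k}-z_k^t\rangle\le2M\sqrt{\frac{n_0}T}\Big(\kappa_\delta\mathbb E\|f_\xi\|+K\sqrt{\frac{n_0}m}\Big).$$

*The base policy.* Apply (7) on each sample path and for each $t$, and then average. The forecasts do not depend on the played actions, so the first term averages to the value $J_{\rm base}$ of the base policy. Thus
$$J_{\rm base}\ge\beta\,\mathbb Ef_\xi(o)-2\varepsilon_1\mathbb E\|f_\xi\|-2Mn_0K/\sqrt m.$$
By (R2), $\mathbb E\|f_\xi\|\le\kappa V^*$. Taking the supremum over policies gives
$$J_{\rm base}\ge(\beta-\varepsilon)V^*-2Mn_0K/\sqrt m.$$

*Rollout.* Let $J^{(k)}$ be the expected reward when the ADP scheme acts at the first $k$ stages and the base policy acts afterwards. Condition on the history at stage $k$, including $t$, $\psi$, and the current forecasts. Let $q(a)$ be the expected reward from stage $k$ onward when $a$ is followed by the base policy.

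The base policy obtains an average of the numbers $q(a)$. The scheme maximizes estimates of them whose variances are at most $1/m$. Hence $J^{(k)}\ge J^{(k-1)}-2\sqrt{n_0/m}$. Summing gives $J_0=J^{(K)}\ge J_{\rm base}-2K\sqrt{n_0/m}$. A choice $m=O(K^2/\rho^2)$ makes the total sampling loss at most $\rho$.

*Cost.* Let $N_t$ bound the cost of computing the forecasts through round $t$ along a path, or along a suffix whose prefix is already processed. Put $a=|\mathcal A||\mathcal T|$. Then $N_1=0$ and $N_{t+1}\le N_t+Km(N_t+a)$. Thus $N_T+a\le a(Km+1)^{T-1}$. Rollout adds one more level, so the total cost is at most $a(Km+1)^T=O((K/\rho)^{3T})$. ∎

## Appendix E: Proof of Theorem 4

Write $\gamma=1-\sigma$.

*Lower bound.* Let $G$ be a concealed model. For $t,\tau\in[0,1]$, let $y^{t,\tau}_{v,b}$ be the law of $X\cup X'$, where $X$ and $X'$ are independent. The set $X$ is drawn from $v$ with probability $t$ and is empty otherwise. The set $X'$ equals $b$ with probability $\tau$ and is empty otherwise. These profiles are coupled by inclusion as $t$ and $\tau$ increase.

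Put $g(t,\tau)=G(y^{t,\tau})$. Then $y^{t,0}\in\Psi_0$ and $y^{0,1}=y^\circ$. For $i=(v,b)$ and $a\in\mathcal A_0$, put
$$d_i(a;t)=\langle\nabla_iG(y^{t,0}),e_a-e_\emptyset\rangle.$$
Let $\varphi(t)=g(t,0)-g(0,0)$. The chain rule and concealment give, respectively,
$$\varphi'(t)=\sum_i\sum_av(a)d_i(a;t)=\sum_id_i(b;t).$$
The differential form of (2) gives
$$\partial_\tau g(t,\tau)\le\frac1\gamma\sum_i(1-tv(b))d_i(b;t)\le\frac{\varphi'(t)}\gamma-(1-\eta)t\sum_iv(b)d_i(b;0),$$
$$\partial_tg(t,1)\ge(1-\eta)\sum_i\sum_{a\ne b}v(a)d_i(a;0).$$
Integrate from $(t,0)$ to $(t,1)$ and then back to $(0,1)$. With $\Theta=g(0,1)-g(0,0)$, this yields
$$\Theta\le\varphi(t)+\varphi'(t)/\gamma-(1-\eta)t\varphi'(0).$$
At $t=0$ we get $\varphi'(0)\ge\gamma\Theta$. Hence
$$\varphi'(t)+\gamma\varphi(t)\ge\gamma\Theta\big(1+(1-\eta)\gamma t\big).$$
The function $\Theta[(1-\eta)\gamma t+\eta(1-e^{-\gamma t})]$ solves the corresponding equation and vanishes at $0$. So $\varphi(1)\ge\beta_{\eta,\sigma}\Theta$. Since $g(0,0)\ge0$ and $\beta_{\eta,\sigma}\le1$, we conclude that $G(y^{1,0})\ge\beta_{\eta,\sigma}G(y^\circ)$.

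*Upper bound.* Fix $L>1$ and $\alpha\in(0,1)$, and let $|B|\ge2(L+1)/\alpha$. Define a continuous function $\phi$ with $\phi(0)=0$, and a function $w$, by
$$\phi'(t)=\begin{cases}(1-\eta)\gamma+\eta\gamma e^{-\gamma t},&t<L,\\1-\eta,&t>L,\end{cases}\qquad w(t)=1-\eta+\eta(e^{-\gamma t}-e^{-\gamma L})^+.$$
Let $O$ contain one uniformly random element at each stage, chosen independently. For $S\subseteq[K]\times B$, put
$$\tau=(|S\cap O|/K-\alpha)^+,\qquad t=|S|/K-\tau,\qquad f(S)=\phi(t)+\tau w(t).$$
Both $t$ and $\tau$ are nondecreasing in $S$. Each marginal gain is the integral of a rate over a segment of length $1/K$, so it suffices to check (2) for the rates.

For an element outside $O$, the rate is $(1-\eta)\gamma+\eta\gamma(1-\tau)e^{-\gamma t}$ while $t<L$. This is nonincreasing and lies in $[(1-\eta)\gamma,\gamma]$. Once $t>L$, the rate is the constant $1-\eta$. Both inequalities in (2) follow.

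For an element of $O$, the rate is $\phi'(t)$ until $|S\cap O|/K$ reaches $\alpha$. This is the preceding case with $\tau=0$. Afterwards the rate is $w(t)$, which is nonincreasing and lies in $[1-\eta,1]$. Across the change, (2) follows from $\gamma w(t)\le\phi'(t)\le1$ and $w\ge1-\eta$. Hence $f\in\mathcal C_{\eta,\sigma}$.

If $\tau=0$ or $t\ge L$, then $f(S)=\phi(|S|/K)$, which does not depend on $O$. The second case always occurs when $|S|\ge(L+1)K$. For any smaller fixed set, Hoeffding's inequality gives $\Pr[\tau>0]\le e^{-K\alpha^2/2}$. As in Appendix B, every polynomial-cost algorithm has expected value at most $\phi(1)+o(1)=\beta_{\eta,\sigma}+o(1)$ for some $O$. The optimum is at least $(1-\alpha)w(\alpha)$.

These functions are bounded independently of $K$. After scaling, Theorem 3 applies to them with arbitrarily small $\varepsilon$ and $\rho$. Therefore
$$\beta(\mathcal C_{\eta,\sigma})\le\frac{\beta_{\eta,\sigma}}{(1-\alpha)w(\alpha)}.$$
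The denominator tends to $1$ as $\alpha\to0$ and $L\to\infty$. ∎
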